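# A Short Proof of the ε-Moreau–Rockafellar Theorem for Strictly Efficient Subdifferentials of Set-valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove L. Yu's sum rule for ε-strictly efficient subdifferentials by separating one convex set from the origin. For two cone-convex set-valued maps with a common domain, every subgradient of the sum splits into linear subgradients of the summands, with errors $\theta\varepsilon$ and $(1-\theta)\varepsilon$ for some $\theta\in[0,1]$. Yu's three alternative regularity conditions serve only to make the two parts of a continuous subgradient continuous. For this purpose the order-boundedness condition needs a domain with nonempty interior, and an example shows that the rule can otherwise fail. The same separation lemma gives the accompanying existence and scalarization theorems and, under a Slater-type condition, a multiplier rule with approximate complementary slackness.

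**Key words** set-valued map; ε-strict efficiency; subdifferential; sum rule; separation; Lagrange multiplier

**2020 MR Subject Classification** 90C29; 49J53

## 1 Introduction

The Moreau–Rockafellar theorem splits a subgradient of a sum of convex functions into subgradients of the summands. Hiriart-Urruty [1] gives the version for ε-subgradients, in which the error is split as well. For set-valued maps, Lin [2] treated weak subgradients and Taa [3] treated ε-weak subgradients. El Maghri [4] and Gutiérrez, Huerga, Jiménez and Novo [5] obtained approximate sum rules for vector-valued maps.

Li and Xu [6] introduced ε-strict efficiency. Subdifferentials based on it were studied by Zhou, Yang and Peng [7] and by Yu [8]. The central result of [8] is its Theorem 3.4, a sum rule whose errors satisfy $\varepsilon_1+\varepsilon_2\in\varepsilon+(Y\setminus\operatorname{int}C)$. The proof there enlarges the ordering cone, invokes Taa's sum rule together with a lemma on interiors of epigraphs, and separates again to recover strict efficiency. Another route is to scalarize by a first separation and pass to real-valued marginal functions. One then checks their properness and continuity and applies the scalar ε-sum rule. That rule rests on a second separation, usually through the formula for the conjugate of a sum (see [9, Section 3]).

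The proof below uses one separation and no earlier sum rule. The point is that, for a common convex domain $E$, the set $E-E$ is symmetric and so absorbs its linear span. An algebraic separation is therefore possible without any regularity assumption, and it produces the scalarizing functional and the splitting together. Continuity is read off afterwards from the resulting inequality. The argument needs no weak subdifferentials, marginal functions, conjugates or interiors of epigraphs, and it gives the sharper relation $\varepsilon_1+\varepsilon_2=\varepsilon$.

The individual devices are known. Separating a set built from two epigraphs is the classical approach to sum and sandwich theorems; see Phelps [10, Theorem 2.12] and, for convex relations, Borwein [11]. Cuong, Mordukhovich, Nam and Cartmell [12] develop convex calculus by algebraic separation. Enlarged ordering cones go back to Henig [13]. The particular cone used here, and the passage from a functional to a rank-one operator, appear in Yu's proof of the existence of subgradients [8, Theorem 3.1]. Our contribution is to combine these devices so that the sum rule follows in one step.

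Section 2 contains the definitions and two elementary lemmas. Section 3 contains the separation lemma and the existence, scalarization and sum theorems. The sum rule, Theorem 3.3, depends only on the three lemmas. Section 4 treats the optimality condition.

## 2 Preliminaries

All vector spaces are real. The space $X$ is a topological vector space, and $Y,Z$ are Hausdorff locally convex spaces with continuous duals $Y^*,Z^*$. We write $\operatorname{cone}M=\{tm:t\ge0,\ m\in M\}$. The pointed convex cone $C\subset Y$ has a base $B$, that is, a nonempty convex set with $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$. In particular $C\neq Y$, so $0\notin\operatorname{int}C$. We fix $\varepsilon\in C$ and put
$$B^{st}=\{\varphi\in Y^*:\inf\varphi(B)>0\}.$$
Every member of $B^{st}$ is nonnegative on $C$.

For $F:X\to2^Y$, put
$$\operatorname{dom}F=\{x:F(x)\ne\emptyset\},\qquad \operatorname{graph}F=\{(x,y):y\in F(x)\},$$
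$$\operatorname{epi}F=\operatorname{graph}F+(\{0\}\times C).$$
The map $F$ is *$C$-convex* if $\operatorname{epi}F$ is convex. This is equivalent to the usual requirement $\lambda F(x_1)+(1-\lambda)F(x_2)\subset F(\lambda x_1+(1-\lambda)x_2)+C$ for $\lambda\in[0,1]$. A map given on a subset of $X$ is extended by the empty set.

**Definition 2.1** [6] A point $\bar y\in M\subset Y$ is *ε-strictly minimal* in $M$, written $\bar y\in\varepsilon\text{-}F\!\min(M,B)$, if the set $N=M+\varepsilon-\bar y$ satisfies
$$\operatorname{cl}(\operatorname{cone}N)\cap(U-B)=\emptyset\quad\text{for some neighborhood }U\text{ of }0.\tag{1}$$

**Definition 2.2** We call $F:X\to2^Y$ *regular* if one of the following holds.

(I) $F$ is lower semicontinuous at some $(x_0,\hat y)\in\operatorname{graph}F$. That is, each neighborhood of $\hat y$ meets $F(x)$ for all $x$ in some neighborhood of $x_0$ in $X$.

(II) $F(X)\subset a-C$ for some $a\in Y$, and $\operatorname{int}(\operatorname{dom}F)\neq\emptyset$.

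(III) $F$ has a continuous selection on a neighborhood in $X$ of some point $x_0$.

These are the conditions of [8, Lemma 2.2], with the interior requirement in (II) made explicit. The requirement is tacit in [8], where (II) is used to conclude that $\operatorname{int}(\operatorname{epi}F)\ne\emptyset$. Example 3.1 shows that it cannot be dropped.

We use two standard facts.

**(S)** Let $\Omega$ be a convex subset of a vector space $V$ with $0\notin\Omega$. Suppose that $\Omega$ has an algebraic interior point, that is, a point $p\in\Omega$ with $\operatorname{cone}(\Omega-p)=V$. Then some nonzero linear functional on $V$ is nonnegative on $\Omega$. This is the basic geometric Hahn–Banach theorem; see [12, Theorem 3.3].

**(L)** A linear functional on a topological vector space is continuous if it is bounded above, or bounded below, on a nonempty open set.

**Lemma 2.1** If some $\varphi\in B^{st}$ is nonnegative on $N\subset Y$, then $N$ satisfies (1).

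**Proof** Take $U=\{y:\varphi(y)<\inf\varphi(B)\}$. Then $\varphi<0$ on $U-B$, while $\varphi\ge0$ on $\operatorname{cl}(\operatorname{cone}N)$. ∎

**Lemma 2.2** Let $F$ be regular, $\varphi\in B^{st}$ and $c\in\mathbb R$. If a linear functional $\xi$ on $X$ satisfies $\xi(x)\le\varphi(y)+c$ for all $(x,y)\in\operatorname{graph}F$, then $\xi$ is continuous.

**Proof** Under (I), $F(x)$ meets $\{y:\varphi(y)<\varphi(\hat y)+1\}$ for $x$ near $x_0$, so $\xi\le\varphi(\hat y)+1+c$ near $x_0$. Condition (III) implies (I). Under (II), $\xi\le\varphi(a)+c$ on $\operatorname{int}(\operatorname{dom}F)$. In each case (L) applies. ∎

## 3 ε-Subdifferentials of set-valued maps

We recall the subdifferential, prove the separation lemma, and derive three theorems from it independently of one another.

**Definition 3.1** [8] Let $(\bar x,\bar y)\in\operatorname{graph}F$. A linear operator $T:X\to Y$ is an *ε-strictly efficient subgradient* of $F$ at $(\bar x,\bar y)$ if $\bar y-T\bar x$ is ε-strictly minimal in $\bigcup_x(F(x)-Tx)$. In other words, the set
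$$\{y-\bar y-T(x-\bar x)+\varepsilon:(x,y)\in\operatorname{graph}F\}\tag{2}$$
satisfies (1). The continuous operators with this property form the set $\partial^B_{\varepsilon-F}F(\bar x,\bar y)$.

**Lemma 3.1** Let $W$ be a vector space and let $H:W\to2^Y$ be $C$-convex. Suppose that $W_0=\operatorname{cone}(\operatorname{dom}H)$ is a linear subspace, and that $H(0)$ is nonempty and satisfies (1). Then there are $\varphi\in B^{st}$ and a linear functional $\xi$ on $W$ such that
$$\xi(w)\le\varphi(y)\quad\text{for all }(w,y)\in\operatorname{graph}H.\tag{3}$$

**Proof** Choose an open convex $U$ as in (1) for $N=H(0)$, and put $K=\bigcup_{t>0}t(B-U)$. This set is open, convex, and closed under addition and positive multiples. It contains $B$, so $C+K=K$. Hence
$$\Omega:=\operatorname{graph}H+(\{0\}\times K)=\operatorname{epi}H+(\{0\}\times K)$$
is a convex subset of $W_0\times Y$. It misses the origin, since $y+t(b-u)=0$ with $y\in H(0)$ would give $y/t\in\operatorname{cone}H(0)\cap(U-B)$.

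Fix $y_0\in H(0)$ and $b_0\in B$, and let $p=(0,y_0+b_0)\in\Omega$. The convex cone $\operatorname{cone}(\Omega-p)$ contains $\{0\}\times Y$, because $K-b_0$ is a neighborhood of $0$. It also projects onto $W_0$, so it equals $W_0\times Y$. By (S) there are linear functionals $\xi$ on $W_0$ and $\varphi$ on $Y$, not both zero, with
$$\xi(w)\le\varphi(y)+t\varphi(b-u)\qquad\big((w,y)\in\operatorname{graph}H,\ t>0,\ b\in B,\ u\in U\big).$$
Letting $t\to0$ gives (3). Letting $t\to\infty$ gives $\varphi(u)\le\varphi(b)$ for all $u\in U$ and $b\in B$, so $\varphi$ is continuous by (L).

If $\varphi=0$, then (3) gives $\xi\le0$ on the subspace $W_0$, so $\xi=0$, a contradiction. Thus $\varphi\neq0$, and $\inf\varphi(B)\ge\sup\varphi(U)>0$. Finally, extend $\xi$ linearly to $W$. ∎

The next two theorems correspond to Theorems 3.1 and 3.2 of [8]. In the first, we read the hypothesis "$x_0\in\operatorname{int}X$" of [8] as referring to the domain of $F$.

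**Theorem 3.1** Let $F$ be $C$-convex and regular. If $\bar x\in\operatorname{int}(\operatorname{dom}F)$ and $\bar y\in\varepsilon\text{-}F\!\min(F(\bar x),B)$, then $\partial^B_{\varepsilon-F}F(\bar x,\bar y)\ne\emptyset$.

**Proof** Apply Lemma 3.1 to $H(w)=F(\bar x+w)-\bar y+\varepsilon$, for which $W_0=X$. This gives $\xi(x-\bar x)\le\varphi(y-\bar y+\varepsilon)$ on $\operatorname{graph}F$, and $\xi$ is continuous by Lemma 2.2. Choose $e\in Y$ with $\varphi(e)=1$ and put $Tx=\xi(x)e$. Then $\varphi$ is nonnegative on the set (2), and Lemma 2.1 applies. ∎

**Theorem 3.2** Let $F$ be $C$-convex and $(\bar x,\bar y)\in\operatorname{graph}F$. A linear operator $T$ is an ε-strictly efficient subgradient of $F$ at $(\bar x,\bar y)$ if and only if some $\varphi\in B^{st}$ satisfies
$$\varphi(y-\bar y+\varepsilon)\ge\varphi(T(x-\bar x))\quad\text{for all }(x,y)\in\operatorname{graph}F.$$

**Proof** Sufficiency is Lemma 2.1. For necessity, apply Lemma 3.1 with $W=\{0\}$ and $H(0)$ equal to the set (2). Here $H(0)+C$ is convex, being an affine image of $\operatorname{epi}F$. ∎

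We now come to the main theorem.

**Theorem 3.3** Let $F_1,F_2:X\to2^Y$ be $C$-convex with common domain $E$. Let $\bar x\in E$ and $\bar y_i\in F_i(\bar x)$, and let $T$ be an ε-strictly efficient subgradient of $F_1+F_2$ at $(\bar x,\bar y_1+\bar y_2)$.

(a) There are $\theta\in[0,1]$ and linear operators $T_1,T_2$ with $T=T_1+T_2$ such that $T_i$ is an $\varepsilon_i$-strictly efficient subgradient of $F_i$ at $(\bar x,\bar y_i)$, where $\varepsilon_1=\theta\varepsilon$ and $\varepsilon_2=(1-\theta)\varepsilon$.

(b) If $F_1$ is regular and $T$ is continuous, then $T_1,T_2$ can be taken continuous. Thus, for regular $F_1$,
$$\partial^B_{\varepsilon-F}(F_1+F_2)(\bar x,\bar y_1+\bar y_2)\subset\bigcup_{0\le\theta\le1}\Big[\partial^B_{\theta\varepsilon-F}F_1(\bar x,\bar y_1)+\partial^B_{(1-\theta)\varepsilon-F}F_2(\bar x,\bar y_2)\Big].\tag{4}$$

**Proof** (a) Let $H:X\to2^Y$ be the map whose graph consists of the points
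$$\big(x_1-x_2,\ \ y_1-\bar y_1+y_2-\bar y_2-T(x_2-\bar x)+\varepsilon\big),\qquad(x_i,y_i)\in\operatorname{graph}F_i.$$
Its epigraph is an affine image of $\operatorname{epi}F_1\times\operatorname{epi}F_2$, so it is convex. Its domain $E-E$ is convex and symmetric, so $\operatorname{cone}(E-E)$ is a subspace. The set $H(0)$ is exactly the set (2) for $F_1+F_2$, so it is nonempty and satisfies (1).

Take $\varphi$ and $\xi$ from Lemma 3.1. Choose $e\in Y$ with $\varphi(e)=1$, and define
$$T_1x=\xi(x)e,\qquad T_2=T-T_1,\qquad\alpha_i(x,y)=\varphi\big(y-\bar y_i-T_i(x-\bar x)\big).$$
Since $\varphi\circ T_1=\xi$, inequality (3) reads
$$\alpha_1(x_1,y_1)+\alpha_2(x_2,y_2)\ge-\varphi(\varepsilon)\quad\text{for all }(x_i,y_i)\in\operatorname{graph}F_i.$$
Let $m_i$ be the infimum of $\alpha_i$ on $\operatorname{graph}F_i$. The two points vary independently, so both infima are finite and $m_1+m_2\ge-\varphi(\varepsilon)$. Also $m_i\le\alpha_i(\bar x,\bar y_i)=0$. Hence $m_1=-\theta\varphi(\varepsilon)$ for some $\theta\in[0,1]$, and then $m_2\ge-(1-\theta)\varphi(\varepsilon)$. That is,
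$$\varphi\big(y-\bar y_i-T_i(x-\bar x)+\varepsilon_i\big)\ge0\quad\text{for all }(x,y)\in\operatorname{graph}F_i,\quad i=1,2.\tag{5}$$
Lemma 2.1 now gives (a).

(b) For $i=1$, (5) has the form $\xi(x)\le\varphi(y)+c$ on $\operatorname{graph}F_1$. By Lemma 2.2, $\xi$ is continuous, and hence so are $T_1$ and $T_2=T-T_1$. ∎

**Remark 3.1** We have $\varepsilon_1,\varepsilon_2\in C$ and $\varepsilon_1+\varepsilon_2=\varepsilon\in\varepsilon+(Y\setminus\operatorname{int}C)$, so (4) implies the inclusion of [8, Theorem 3.4]. If subgradients are not required to be continuous, or if $X=\mathbb R^n$, part (a) gives that inclusion without any of (I)–(III).

**Remark 3.2** Equality of the domains was used only to see that $\operatorname{cone}(\operatorname{dom}F_1-\operatorname{dom}F_2)$ is a subspace. The same proof therefore covers $C$-convex maps with different domains whenever $\operatorname{int}(\operatorname{dom}F_1)$ meets $\operatorname{dom}F_2$, since that cone is then $X$.

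**Example 3.1** For continuous subgradients, the interior requirement in (II) is needed even for the weaker inclusion of [8]. Let $X=\ell^2$, $Y=\mathbb R$, $C=[0,\infty)$, $B=\{1\}$ and $\varepsilon=0$. Put
$$E=\{x:|x_n|\le4^{-n}\text{ for all }n\ge1\},\qquad f(x)=\sum_{n\ge1}2^nx_n,$$
and let $F_1=\{f\}$ and $F_2=\{-f\}$ on $E$. Both maps are $C$-convex, $F_1(X)\subset1-C$, and $0$ is a subgradient of $F_1+F_2$ at $(0,0)$.

The conditions $\varepsilon_i\in C$ and $\varepsilon_1+\varepsilon_2\notin\operatorname{int}C$ force $\varepsilon_1=0$. A corresponding subgradient $T_1$ of $F_1$ satisfies $T_1\le f$ on $E$, and so $T_1=f$ on $E$ by symmetry. It takes the value $2^n$ at the $n$-th unit vector and is therefore discontinuous. Since $f$ is continuous relative to $E$, the example also shows that the neighborhoods in (I) and (III) must be taken in $X$.

## 4 Optimality condition

Let $D\subset Z$ be a pointed convex cone with nonempty interior and positive dual cone $D^*$. Let $F:X\to2^Y$ be $C$-convex and $G:X\to2^Z$ be $D$-convex. We consider the minimization of $F$ over
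$$A=\{x\in X:G(x)\cap(-D)\ne\emptyset\}.$$
As printed, [8, Definition 4.1] requires a solution to be ε-strictly minimal in $F(X)$. The usual constrained notion uses $F(A)$. We treat both.

**Definition 4.1** Condition (CQ) holds if for each $z^*\in D^*\setminus\{0\}$ there are $x\in\operatorname{dom}F$ and $z\in G(x)$ with $z^*(z)<0$.

When $F$ and $G$ have nonempty values, (CQ) follows from condition (CQ2) of [8].

**Theorem 4.1** Let $\bar x\in A$, $\bar y\in F(\bar x)$ and $\bar h\in G(\bar x)\cap(-D)$. Suppose that either

(a) $\bar y\in\varepsilon\text{-}F\!\min(F(X),B)$, or

(b) $\bar y\in\varepsilon\text{-}F\!\min(F(A),B)$ and (CQ) holds.

Then there are $\varphi\in B^{st}$ and $z^*\in D^*$ such that $-\varphi(\varepsilon)\le z^*(\bar h)\le0$ and
$$\varphi(y)+z^*(h)\ge\varphi(\bar y)+z^*(\bar h)-\varphi(\varepsilon)\qquad(x\in X,\ y\in F(x),\ h\in G(x)).\tag{6}$$
In case (a) one may take $z^*=0$, so that $z^*(\bar h)=0$.

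Inequality (6) says that $0$ is a subgradient of the scalar Lagrangian $\varphi\circ F+z^*\circ G$ with error $\varphi(\varepsilon)$. Thus case (a) gives [8, Theorem 4.1].

**Proof** In case (a), apply Theorem 3.2 with $T=0$. In case (b), define $H:Z\to2^Y$ by
$$H(z)=\bigcup\{F(x)-\bar y+\varepsilon:x\in X,\ z\in G(x)+D\}.$$
Its epigraph is an affine image of the convex set $\{(x,y,z):y\in F(x)+C,\ z\in G(x)+D\}$. The set $H(0)=F(A)-\bar y+\varepsilon$ is nonempty and satisfies (1).

The convex set $\operatorname{dom}H=G(\operatorname{dom}F)+D$ has nonempty interior. If this interior missed $0$, then (S) and (L) would give a nonzero continuous functional that is nonnegative on it, and hence on $\operatorname{dom}H$. That functional would lie in $D^*$ and contradict (CQ). So $\operatorname{cone}(\operatorname{dom}H)=Z$.

Lemma 3.1, with $z^*=-\xi$, now gives
$$\varphi(y-\bar y+\varepsilon)+z^*(h+d)\ge0\qquad(x\in X,\ y\in F(x),\ h\in G(x),\ d\in D).\tag{7}$$
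Thus $z^*$ is bounded below on the cone $D$. It is therefore nonnegative on $D$, and continuous by (L). In particular $z^*(\bar h)\le0$, so (7) with $d=0$ implies (6). Taking $(x,y,h,d)=(\bar x,\bar y,\bar h,0)$ in (7) gives $z^*(\bar h)\ge-\varphi(\varepsilon)$. ∎

**Remark 4.1** Approximate complementary slackness of this kind is known for ε-weak solutions; see Schrage [14, Lemma 4.1]. In case (b) it cannot be replaced by $z^*(\bar h)=0$. Take $X=Y=Z=\mathbb R$, $C=D=[0,\infty)$, $B=\{1\}$, $F(x)=\{x\}$, $G(x)=\{-x\}$ and $\bar x=\bar y=\varepsilon=1$. Then (b) holds and $\bar h=-1$. Exact slackness would force $z^*=0$, and (6) would say that $x\ge0$ for every real $x$.
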